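# Sample size thresholds for adaptive gradient sampling in non-smooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many gradients must be stored by the adaptive gradient sampling algorithm of Curtis and Que [Optim. Methods Softw. 28 (2013), pp. 1302–1324]. The objective $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and continuously differentiable on an open set of full measure. The algorithm draws $\bar p$ points per iteration and stores up to $p$ points besides the iterate. Its published analysis requires $p\ge n+1$; ours allows every $p\ge\bar p\ge1$.

Suppose that the Hessian approximations are uniformly positive definite and bounded, and are fixed in advance, up to scale, whenever the stored points cluster near the iterate. Then the usual almost sure guarantee holds if the Clarke subdifferentials have dimension at most $\lfloor\bar s\rfloor$, where $\bar s=(p+1)\bar p/(\bar p+1)$. It can fail if their dimension exceeds $\lceil\bar s\rceil$. For classical gradient sampling the threshold is exact. If the approximations are multiples of the identity on such clusters and $\bar p\ge2$, then almost surely every cluster point has a subgradient of norm $O(p^{-1/2})$ times the diameter of its subdifferential. This bound is independent of $n$, and its order is optimal in high dimension. Our examples also show that the published theorem needs two corrections.

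**Keywords:** non-smooth optimization; non-convex optimization; gradient sampling; limited memory; line search methods

**AMS Subject Classifications:** 49M05; 65K05; 90C26; 90C30

## 1. Introduction

The gradient sampling (GS) method of Burke, Lewis and Overton [5] minimizes a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ using the shortest convex combination of gradients taken at random points near the iterate. The adaptive version (AGS) of Curtis and Que [10] draws only $\bar p$ new points per iteration, keeps up to $p$ points besides the iterate, and allows a variable metric. Their main result [10, Theorem 4.2] asserts the following for $p\ge n+1$. With probability one, either the objective values tend to $-\infty$, or the sampling radius tends to zero and all cluster points are stationary.

Three issues motivate this paper.

1. The requirement $p\ge n+1$ ties the storage and the subproblem size to $n$, even if $f$ is non-smooth in only a few directions. Software stores much less. For example, the default limit in NonOpt is $0.05n$ points [12].
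2. The theory does not say what happens when $p\le n$, or whether so many points are needed.
3. The argument in [10] treats the stored points as random samples and the metric as fixed. In the algorithm, former iterates occupy part of the storage, and the metric may depend on the samples.

We address the first two issues with a convergence theorem for every $p\ge\bar p\ge1$. Put

$$
\bar s:=\frac{(p+1)\bar p}{\bar p+1},\qquad s:=\lfloor\bar s\rfloor. \tag{1}
$$

We assume that $f$ is continuously differentiable on an open set of full measure, and that the metrics satisfy the boundedness and independence conditions of Section 3. These conditions hold for the identity and for the safeguarded LBFGS strategy of [10].

We prove that the guarantee above holds whenever the Clarke subdifferentials of $f$ have dimension at most $s$. Thus, if their dimension is at most $r\ge1$, GS needs only $r$ samples, and AGS with one new sample per iteration needs only $p=2r-1$. Neither number depends on $n$. For GS, $r-1$ samples do not suffice.

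For the identity and LBFGS metrics we also bound the error when the storage is too small. If $\bar p\ge2$ and $f$ is $L$-Lipschitz, then almost surely every cluster point has a subgradient of norm at most $8L/\sqrt{(1-\eta)p}$, where $\eta$ is the sufficient decrease constant. This is a subgradient at the cluster point itself, rather than a combination of nearby gradients.

The third issue affects the validity of [10, Theorem 4.2]. We give two convex counterexamples to that statement, both with specially chosen bounded metrics. One has $p=n+1$ and scalar metrics. The other has arbitrary $p$, a small backtracking factor, and metrics that react to the samples. Our hypotheses exclude both.

Section 2 states the algorithm and Section 3 discusses the metrics. Section 4 proves the main theorem. Section 5 contains the lower bounds and counterexamples, and Section 6 lists what remains open.

The closest earlier results are Kiwiel's theorem [17], its corrected form in [4], and the adaptive and aggregated versions in [9,10,11]. All use at least $n+1$ points, at least as a fallback. Other extensions concern the function class [3,6] or noise [2]. The methods of [13,19] need only a constant number of vectors, but they aggregate gradients and sample along the search direction, so they are different algorithms.

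Several ingredients of our proofs are borrowed. Lemma 4.4 follows Kiwiel [17]. Samples that meet every active piece of a maximum function appear in the local analysis of Helou, Santos and Simões [15], and countable covers are used to handle random limit points in [3]. Lemma 4.8 is the Frank–Wolfe gap estimate [8,16], and we also use Maurey's averaging argument [18]. Our first example is in the spirit of Asl and Overton's analysis of the gradient method without sampling [1].

## 2. Algorithm description

Let $f$ be locally Lipschitz and continuously differentiable on an open set $\mathcal D$ of full measure. Write $\mathbb B_\epsilon(x)$ for the closed Euclidean ball, and let

$$
E(x):=\{\lim\nabla f(y_i): y_i\in\mathcal D,\ y_i\to x\}.
$$

This set is non-empty and compact, and the Clarke subdifferential is $\bar\partial f(x)=\operatorname{conv}E(x)$ [7, Theorem 2.5.1]. A point $x$ is *stationary* if $0\in\bar\partial f(x)$. The dimension of a convex set means that of its affine hull.

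We use two further facts from [7, Chapter 2]. The map $\bar\partial f$ is locally bounded and upper semicontinuous. Also, by Lebourg's mean value theorem, $f(y)-f(x)=v^{\rm T}(y-x)$ for some $v\in\bar\partial f(z)$ with $z\in[x,y]$.

For a compact set $S$ and $W\succ0$, let $P_W(S)$ minimize $g^{\rm T}Wg$ over $\operatorname{conv}S$. It is the unique $g\in\operatorname{conv}S$ such that

$$
v^{\rm T}Wg\ge g^{\rm T}Wg\quad\text{for all }v\in\operatorname{conv}S. \tag{2}
$$

The line search uses the sufficient decrease condition

$$
f(x_k+\alpha d_k)<f(x_k)-\eta\alpha\,d_k^{\rm T}H_kd_k. \tag{3}
$$

An accepted trial point outside $\mathcal D$ is replaced by a point $x_{k+1}\in\mathcal D$ with

$$
f(x_{k+1})\le f(x_k)-\eta\alpha_kd_k^{\rm T}H_kd_k,\qquad
\|x_k+\alpha_kd_k-x_{k+1}\|\le\min\{\alpha_k,\epsilon_k\}\|d_k\|. \tag{4}
$$

A *null step* means $\alpha_k=0$ and $x_{k+1}=x_k$.

**Algorithm 2.1 (AGS [10], with unrestricted $p$).**

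1. Fix integers $p\ge\bar p\ge1$ and $u\ge0$, constants $\psi,\eta,\kappa\in(0,1)$ and $\nu,\epsilon_0>0$, and $x_0\in\mathcal D$. Start with an empty list and $k=0$.
2. Delete from the list all points outside $\mathbb B_{\epsilon_k}(x_k)$. If the previous step was null, delete the old copy of $x_k$. Append $x_k$, followed by $\bar p$ independent uniform samples from $\mathbb B_{\epsilon_k}(x_k)$. Keep at most the last $p+1$ entries, and call the resulting list $X_k$.
3. Choose a symmetric $H_k\succ0$ and put $W_k=H_k^{-1}$.
4. Compute $g_k=P_{W_k}(\nabla f(X_k))$ and $d_k=-W_kg_k$.
5. If $\min\{\|d_k\|^2,d_k^{\rm T}H_kd_k\}\le\nu\epsilon_k^2$, take a null step, put $\epsilon_{k+1}=\psi\epsilon_k$, and go to step 8.
6. If $X_k$ is *full*, meaning that it has $p+1$ entries, let $\alpha_k$ be the largest of $1,\kappa,\kappa^2,\dots$ satisfying (3). Otherwise try only $1,\dots,\kappa^u$, and put $\alpha_k=0$ if all fail.
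7. Put $\epsilon_{k+1}=\epsilon_k$. Put $x_{k+1}=x_k+\alpha_kd_k$ if this point is in $\mathcal D$, and otherwise use (4).
8. Increase $k$ and return to step 2.

All choices are measurable functions of the past. The direction $d_k$ is equivalently the minimizer of $\max_{y\in X_k}\nabla f(y)^{\rm T}d+\frac12d^{\rm T}H_kd$. For $\bar p=p$ and $H_k=I$, the algorithm is GS with non-normalized directions.

We have made two conventions explicit. The list fixes the order of age among stored points, which [10] leaves partly open. The inequality (3) is strict, as in [17], so that a point satisfying (4) exists. The examples in Section 5 also work with the non-strict inequality.

Iteration $k$ appends a *block* of $\bar p+1$ entries: one iterate and then $\bar p$ samples. We call the concatenation of all blocks, without deletions, the *stream*. Put

$$
q:=\left\lceil\frac{p+1}{\bar p+1}\right\rceil,\qquad
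q':=\left\lfloor\frac{p+1}{\bar p+1}\right\rfloor .
$$

Consider $p+1$ consecutive entries of the stream that end at the end of a block. They meet exactly $q$ blocks and contain the last $q'$ blocks entirely. They include $p+1-q'=\lceil\bar s\rceil$ samples, and the last $p$ of them include $p+1-q=s$ samples.

## 3. Hessian approximation strategies

We keep the boundedness assumption of [10].

**Assumption 3.1.** *There are constants $\bar\xi\ge\underline\xi>0$ with $\underline\xi I\preceq H_k\preceq\bar\xi I$ for all $k$.*

Theorem 5.3 will show that this assumption alone is insufficient, however large $p$ is. The next one limits how the metric can react to the samples.

**Assumption 3.2.** *There are $\theta>0$ and symmetric matrices $\bar H_k$, $k\ge q-1$, with eigenvalues in a fixed compact subset of $(0,\infty)$, such that:*

*(i) $\bar H_k$ is determined before the first sample of iteration $k-q+1$ is drawn;*

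*(ii) $H_k$ is a positive multiple of $\bar H_k$ whenever $X_k\subset\mathbb B_{\theta\epsilon_k}(x_k)$.*

The multiple in (ii) may depend on the samples. We call the metrics *locally scalar* if the assumption holds with $\bar H_k=I$. When $\bar p=p$ we have $q=1$, so any metrics that satisfy Assumption 3.1 and are chosen before the current samples satisfy Assumption 3.2.

Both strategies of [10] start each iteration from $\mu_kI$, with $\mu_k$ in a fixed compact subset of $(0,\infty)$.

### 3.1 LBFGS updates

For a stored point $x$, let $w=x-x_k$ and $y=\nabla f(x)-\nabla f(x_k)$. The first strategy applies a BFGS update with the pair $(w,y)$ only if

$$
w^{\rm T}y\ge\gamma\epsilon_k^2\quad\text{and}\quad\|y\|^2\le\sigma\epsilon_k^2,
$$

where $\gamma,\sigma\in(0,\infty)$. It satisfies Assumption 3.1 by [10, Theorem 3.3].

**Lemma 3.3.** *These metrics are locally scalar.*

*Proof.* The two tests imply $\|w\|\ge\gamma\epsilon_k/\sqrt\sigma$. If $\theta<\gamma/\sqrt\sigma$ and $X_k\subset\mathbb B_{\theta\epsilon_k}(x_k)$, every update is therefore skipped, and $H_k=\mu_kI$. ∎

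### 3.2 Overestimation updates

The second strategy satisfies Assumption 3.1 by [10, Theorem 3.6]. For convex $f$ it gives $H_k=\mu_kI$ [10, Theorem 3.8], so it is locally scalar.

For non-convex $f$ we do not claim that it satisfies Assumption 3.2. It becomes locally scalar if one skips the updates for points within $\theta\epsilon_k$ of $x_k$. The eigenvalue bounds of [10, Theorem 3.6] allow such skips.

## 4. Global convergence analysis

Our hypothesis on $f$ is the standard one. As explained in [4], the open dense set of the earlier literature must be taken to have full measure.

**Assumption 4.1.** *The function $f$ is locally Lipschitz on $\mathbb R^n$ and continuously differentiable on an open set $\mathcal D$ of full measure.*

Recall $s$ from (1). Our main result is as follows.

**Theorem 4.2.** *Let $p\ge\bar p\ge1$, and let Assumptions 3.1 and 4.1 hold. With probability one, AGS generates an infinite sequence and one of the following occurs:*

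*(A) $f(x_k)\to-\infty$;*

*(B) $\epsilon_k\to0$ and every cluster point of $\{x_k\}$ is stationary;*

*(C) $\epsilon_k$ is eventually constant, and $x_k$ converges to a point $x'$ with the following properties.*

- *(C1) The set $\bar\partial f(x')$ has more than $s$ extreme points.*
- *(C2) If Assumption 3.2 holds, then $\dim\bar\partial f(x')>s$.*
- *(C3) If the metrics are locally scalar, then*

$$
\operatorname{dist}(0,\bar\partial f(x'))\le
\frac{\operatorname{diam}\bar\partial f(x')}{\sqrt{1-\eta}}\cdot
\begin{cases}4p^{-1/2}&\text{if }\bar p\ge2,\\ p^{-1/4}&\text{if }\bar p=1.\end{cases} \tag{5}
$$

There are no cluster points in case (A), and they are stationary in case (B). So, for locally scalar metrics, (5) holds almost surely at every cluster point.

Since $s\ge r$ is equivalent to $p+1\ge r+r/\bar p$, property (C2) gives the following.

**Corollary 4.3.** *Let Assumptions 3.1, 3.2 and 4.1 hold, and let $r$ be an integer with $\dim\bar\partial f(x)\le r$ whenever $f(x)\le f(x_0)$. If*

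$$
p\ge r+\lceil r/\bar p\rceil-1,
$$

*then (A) or (B) occurs with probability one. When $\bar p=p$, the condition is $p\ge r$.*

One can always take $r=n$. One can take $r=m-1$ for a maximum of $m$ smooth functions, and $r=m$ for a smooth function plus a locally Lipschitz function of $m$ smooth functions.

The usual proof approximates the shortest element of the $\epsilon$-subdifferential, a set that typically has dimension $n$. We instead examine the rare stretches of iterations in which all samples fall very close to the limit point. There, only $\bar\partial f(x')$ matters.

We begin with the deterministic part. Call a run *stalled* if $\inf_kf(x_k)>-\infty$ and $\epsilon_k$ eventually equals some $\epsilon'>0$.

**Lemma 4.4.** *With probability one, AGS is well defined for all $k$, and either (A) holds, (B) holds, or the run is stalled. In a stalled run, $x_k$ converges, $\alpha_k\to0$, and $\|d_k\|>\sqrt\nu\,\epsilon'$ for all large $k$.*

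*Proof.* Almost surely all samples lie in $\mathcal D$. If step 6 is reached, then $d_k\ne0$. Since $x_k\in X_k$, (2) gives $\nabla f(x_k)^{\rm T}d_k\le-d_k^{\rm T}H_kd_k<0$. Thus (3) holds for all small $\alpha>0$. Continuity of $f$ and density of $\mathcal D$ make (4) feasible.

Suppose that (A) fails. In every iteration, $f$ decreases by at least $\eta\underline\xi\alpha_k\|d_k\|^2$, and $\|x_{k+1}-x_k\|\le2\alpha_k\|d_k\|$. Hence

$$
\sum_k\alpha_k\|d_k\|^2<\infty,\qquad \sum_k\|x_{k+1}-x_k\|\,\|d_k\|<\infty. \tag{6}
$$

In a stalled run the test in step 5 eventually always fails. This gives the lower bound on $\|d_k\|$, and (6) gives the other two claims.

Otherwise $\epsilon_k\to0$. Suppose that $\bar x$ is a non-stationary cluster point. By upper semicontinuity, there are $\delta,c>0$ such that every convex combination of gradients from $\mathbb B_{2\delta}(\bar x)$ has norm at least $c$. Hence $\|d_k\|\ge c/\bar\xi$ for all large $k$ with $x_k\in\mathbb B_\delta(\bar x)$. By (6), the steps taken from this ball have finite total length.

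Choose a late iterate within $\delta/2$ of $\bar x$ after which that length is less than $\delta/2$. The subsequent iterates never leave $\mathbb B_\delta(\bar x)$, so $\|d_k\|\ge c/\bar\xi$ for all large $k$. The test in step 5 then succeeds only finitely often, contradicting $\epsilon_k\to0$. Thus (B) holds. ∎

For a stalled run, let $x'$ be the limit and write $E=E(x')$. We next describe which configurations of gradients recur near $x'$.

Give each entry of the stream a *mark*. The mark of a sample $y$ is $\nabla f(y)$. The mark of the iterate $x_k$ is the pair $(\nabla f(x_k),\bar H_{k+q-1})$, where we use the matrix $I$ if Assumption 3.2 is not in force. Every mark is known before the next sample is drawn.

A *pattern* is a finite sequence of possible marks, arranged in blocks like an initial part of the stream. It is *recurrent* if, for every $\delta>0$, there are infinitely many $k$ with the following property: the corresponding entries of the stream, starting from $x_k$, all lie within $\delta$ of $x'$, and their marks lie within $\delta$ of those of the pattern. All gradient marks of a recurrent pattern belong to $E$, and all its matrix marks are positive definite.

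**Lemma 4.5.** *Outside an event of probability zero, every stalled run has these properties.*

*(i) If a recurrent pattern is empty or ends with a complete block, then it has a recurrent extension by some mark.*

*(ii) If a recurrent pattern ends with an incomplete block, then its extension by any $v\in E$ is recurrent.*

*Proof.* (i) Take starting indices $k_i\to\infty$ that match the pattern within $1/i$. The next entries are iterates, so they converge to $x'$. Their marks are bounded, and any cluster point of these marks gives a recurrent extension.

(ii) We use Lévy's conditional Borel–Cantelli lemma [14, Section 4.3]: for a filtration $\{\mathcal F_j\}$ and events $A_j\in\mathcal F_j$, almost surely infinitely many $A_j$ occur if $\sum_j\mathbb P(A_j\mid\mathcal F_{j-1})=\infty$.

Fix a length $\ell$ not divisible by $\bar p+1$. Fix a rational open box $O$ in the space of $\ell$ points with their marks, and a rational open ball $V\subset\mathcal D$. Let $C_k$ be the event that the $\ell$ entries starting from $x_k$, with their marks, lie in $O$, and that $V$ lies in the ball from which the next entry is sampled.

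The event $C_k$ is determined before that sample is drawn. On $C_k$, the sample falls in $V$ with conditional probability at least $\operatorname{vol}V/\operatorname{vol}\mathbb B_{\epsilon_0}(0)$. Different $k$ concern different samples. So almost surely, if $C_k$ occurs infinitely often, it is followed infinitely often by a sample in $V$. Discard the exceptional events for the countably many triples $(\ell,O,V)$.

Now take a recurrent pattern of length $\ell$, a vector $v\in E$, and $0<\delta<\epsilon'/2$. Since $\nabla f$ is continuous on the open set $\mathcal D$, there is a rational ball $V\subset\mathcal D\cap\mathbb B_\delta(x')$ on which $\|\nabla f-v\|<\delta$. Choose $O$ of diameter less than $\delta$ containing the pattern with all its points placed at $x'$. By recurrence, $C_k$ occurs infinitely often. Hence the extended pattern is matched within $\delta$ infinitely often. ∎

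Thus we may build recurrent patterns one position at a time. We choose the marks of samples freely from $E$, and we accept whatever marks part (i) supplies for iterates. The next lemma restricts the outcome of every such construction.

**Lemma 4.6.** *In a stalled run, consider a recurrent pattern of $N\ge2p$ complete blocks. Let $S$ be the set of gradient marks in its last $p+1$ positions. There is $H\succ0$ such that, with $W=H^{-1}$ and $g=P_W(S)$,*

$$
g\ne0\qquad\text{and}\qquad\min_{v\in E}v^{\rm T}Wg\le\eta\,g^{\rm T}Wg. \tag{7}
$$

*In particular, $P_W(E)\notin\operatorname{conv}S$. Under Assumption 3.2, one can take $H$ to be the matrix mark of block $N-q+1$.*

*Proof.* Take starting indices $k_i\to\infty$ that match the pattern within $1/i$. Let $\mathcal K$ be the set of final indices $k_i+N-1$.

For large $i$, no entry of these $N$ blocks leaves the sampling ball during the $N$ iterations, and the test in step 5 fails throughout. From the $p$th block onwards the list is full, because at least $p$ of these samples and the current iterate are available. The corresponding steps are therefore non-null, and the later blocks are appended without deleting a copy of an iterate. There are at least $p$ later blocks. Hence, for large $k\in\mathcal K$, the list $X_k$ consists exactly of the last $p+1$ entries of the stream.

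Pass to a subsequence of $\mathcal K$ along which $H_k\to H$ and $g_k\to g$. Then $g\in\operatorname{conv}S$, and taking limits in (2) gives $g=P_W(S)$. Also $d_k\to d:=-Wg$, and $d\ne0$ by Lemma 4.4.

Suppose that the inequality in (7) fails. Then

$$
\max_{v\in\bar\partial f(x')}v^{\rm T}d<-\eta\,d^{\rm T}Hd.
$$

By upper semicontinuity, there is $\rho>0$ such that, for large $k\in\mathcal K$,

$$
v^{\rm T}d_k<-\eta\,d_k^{\rm T}H_kd_k\quad\text{for all }v\in\bar\partial f(y),\ y\in\mathbb B_\rho(x').
$$

The mean value theorem now shows that (3) holds for all $0<\alpha\le\bar\alpha:=\rho/(4\|d\|)$ and all large $k\in\mathcal K$. Since the list is full, $\alpha_k\ge\min\{1,\kappa\bar\alpha\}$. This contradicts $\alpha_k\to0$ and proves (7).

If $P_W(E)$ belonged to $\operatorname{conv}S$, it would equal $g$, because $S\subset E$. Then (2), applied to $E$, would contradict (7).

Finally, $X_k\subset\mathbb B_{\theta\epsilon'}(x_k)$ for large $k\in\mathcal K$. Under Assumption 3.2, $H$ is thus a positive multiple of $\lim_{k\in\mathcal K}\bar H_k$, which is the matrix mark of block $N-q+1$. Neither $g$ nor (7) is affected by rescaling $H$. ∎

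We need two facts from convex geometry. The first is a classical refinement of Carathéodory's theorem in which one vertex is prescribed.

**Lemma 4.7.** *Suppose that $\dim\operatorname{conv}E\le s$. For any $v_0\in E$ and $m\in\operatorname{conv}E$, there are $v_1,\dots,v_s\in E$ with $m\in\operatorname{conv}\{v_0,\dots,v_s\}$.*

*Proof.* Write $m-v_0=\sum_i\lambda_i(v_i-v_0)$ with $v_i\in E$, $\lambda_i>0$ and $\sum_i\lambda_i\le1$, using as few terms as possible. Suppose that $\sum_ic_i(v_i-v_0)=0$ with $c\ne0$. We may assume $\sum_ic_i\ge0$, so some $c_i$ is positive. Subtracting a suitable positive multiple of $c$ from $\lambda$ removes a term and preserves the constraints, a contradiction. So the vectors $v_i-v_0$ are linearly independent, and there are at most $s$ of them. Add copies of $v_0$ if necessary. ∎

The second is the Frank–Wolfe gap estimate, in a form that allows extra points to be added at each step. From now on let $m=P_I(E)$ and $\Delta=\operatorname{diam}E$, so that

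$$
\|m\|=\operatorname{dist}(0,\bar\partial f(x')),\qquad\Delta=\operatorname{diam}\bar\partial f(x').
$$

**Lemma 4.8.** *Let $J\ge2$, and let $R_1\subset\dots\subset R_J$ be non-empty finite subsets of $E$. Put $z_j=P_I(R_j)$, let $v_j$ minimize $v^{\rm T}z_j$ over $E$, and put $\Gamma_j=\|z_j\|^2-v_j^{\rm T}z_j$. If $v_j\in R_{j+1}$ for $j<J$, then $\min_j\Gamma_j\le4\Delta^2/J$.*

*Proof.* Put $z_{J+1}=P_I(R_J\cup\{v_J\})$ and $h_j=\|z_j\|^2-\|m\|^2\ge0$. Comparing $z_{j+1}$ with $z_j+t(v_j-z_j)$ gives

$$
h_{j+1}\le h_j-2t\Gamma_j+t^2\Delta^2\qquad(0\le t\le1). \tag{8}
$$

Moreover, $2\Gamma_j\ge2\|z_j\|^2-2m^{\rm T}z_j\ge h_j$. Taking $t=1$ gives $h_2\le\Delta^2$. Induction with $t=2/(j+2)$ then gives $h_j\le4\Delta^2/(j+2)$ for $j\ge2$.

If $J\le3$, then (8) with $j=2$ and $t=1$ gives $\Gamma_2\le\Delta^2$, which suffices. If $J\ge4$, put $j_0=\lfloor J/2\rfloor+1$. Then $h_{j_0}\le8\Delta^2/J$, and there are at least $J/2$ indices from $j_0$ to $J$. One of them has $h_j-h_{j+1}\le16\Delta^2/J^2$. For this index, (8) with $t=4/J$ gives the claim. ∎

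We can now prove the main result.

*Proof of Theorem 4.2.* By Lemma 4.4, it suffices to prove (C1)–(C3) for a stalled run with the properties in Lemma 4.5.

Start to build a recurrent pattern of $N=2p$ blocks, and pause after filling the first of its last $p+1$ positions. Let $v_0$ be the gradient mark there. This position lies in block $N-q+1$, so the matrix mark $\bar H$ of that block is already fixed. Exactly $s$ of the remaining positions belong to samples. Therefore:

> (∗) For any $v_1,\dots,v_s\in E$, which may depend on $v_0$ and $\bar H$, the pattern has a recurrent completion whose set $S$ contains $v_0,\dots,v_s$.

*Proof of (C1).* All extreme points of $\operatorname{conv}E$ lie in $E$. If there were at most $s$ of them, (∗) would give $\operatorname{conv}S=\operatorname{conv}E$. This contradicts Lemma 4.6, whatever $W$ is.

*Proof of (C2).* Suppose that $\dim\operatorname{conv}E\le s$, and let $W=\bar H^{-1}$. Lemma 4.7 and (∗) give a completion with $P_W(E)\in\operatorname{conv}S$. This again contradicts Lemma 4.6.

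*Proof of (C3).* All matrix marks are now $I$. For every set $S$ as in Lemma 4.6, the vector $g=P_I(S)$ satisfies

$$
\Gamma(S):=\|g\|^2-\min_{v\in E}v^{\rm T}g\ \ge\ (1-\eta)\|g\|^2\ \ge\ (1-\eta)\|m\|^2. \tag{9}
$$

It remains to construct such a set with small $\Gamma(S)$.

*Case 1: $\bar p=1$.* Here $s\ge p/2$. Let $V$ be a finitely supported random vector in $E$ with mean $m$, and let $V'$ be an independent copy. Then $\mathbb E\|V-m\|^2=\frac12\mathbb E\|V-V'\|^2\le\Delta^2/2$. Averaging $s$ independent copies shows that some $v_1,\dots,v_s\in E$ have an average with squared norm at most $\|m\|^2+\Delta^2/p$.

Use these vectors in (∗), so that $\|g\|^2\le\|m\|^2+\Delta^2/p$. If $v$ attains the minimum in (9) and $t=p^{-1/2}$, then

$$
\|m\|^2\le\|g+t(v-g)\|^2\le\|m\|^2+\Delta^2/p-2t\Gamma(S)+t^2\Delta^2.
$$

Hence $\Gamma(S)\le\Delta^2/\sqrt p$, and (9) gives (5).

*Case 2: $\bar p\ge2$.* We arrange the pattern so that ageing loses no gradient mark. First build $2p$ *constant blocks*, in each of which every sample repeats the gradient mark of the iterate. Then append $q'$ further blocks as follows. Let $S_i$ be the set of gradient marks in the last $p+1$ positions after $i$ further blocks.

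When further block $i\le q'$ is appended, all the further blocks remain entirely within the last $p+1$ positions. Exactly one constant block ceases to meet those positions. So the only element of $S_{i-1}$ that could be lost is the single gradient mark of that block. Put this mark in the first sample position of block $i$. Then $S_i$ is the union of $S_{i-1}$ and the gradient marks of block $i$.

This leaves $M=q'(\bar p-1)\ge1$ free sample positions, which we fill in order. Suppose that the $j$th lies in further block $i$. Let $R_j$ be the union of $S_{i-1}$ and the gradient marks already placed in block $i$. Fill the position with a minimizer of $v^{\rm T}P_I(R_j)$ over $E$. Finally, put $R_{M+1}=S_{q'}$.

Each $R_j$ is a set $S$ as in Lemma 4.6. For $j=M+1$ this is immediate. For $j\le M$, we could instead have completed the block by repeating a mark already placed in it. Thus (9) holds for every $R_j$. These sets also satisfy the hypotheses of Lemma 4.8 with $J=M+1$, so

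$$
(1-\eta)\|m\|^2\le\frac{4\Delta^2}{M+1}.
$$

Since $\bar p\ge2$, we have $p\le q'(\bar p+1)+(\bar p-1)\le3M+M$. Hence $(1-\eta)\|m\|^2\le16\Delta^2/p$, which is (5). ∎

## 5. Lower bounds and counterexamples

### 5.1 Test problems

Let $\omega_0,\dots,\omega_r>0$ sum to one, and let $b\ge0$. Choose $a_0,\dots,a_r\in\mathbb R^n$ with

$$
a_i^{\rm T}a_j=\frac{\delta_{ij}}{\omega_i}-1+b^2,
\qquad\text{and put}\qquad f(x)=\max_{0\le i\le r}a_i^{\rm T}x. \tag{10}
$$

Here $\delta_{ij}$ is the Kronecker delta. By Cauchy–Schwarz, $\sum_ic_i^2/\omega_i\ge(\sum_ic_i)^2$, with equality only when $c$ is a multiple of $\omega$. The prescribed Gram matrix is thus positive semidefinite, with rank $r$ if $b=0$ and rank $r+1$ if $b>0$. So the vectors exist when $n\ge r$ and $n\ge r+1$, respectively, and they are affinely independent.

Every subdifferential of $f$ has dimension at most $r$. Let $Q_i$ be the open cone on which only index $i$ attains the maximum. It contains $a_i$, and we take $\mathcal D=\bigcup_iQ_i$.

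The vector $\bar a=\sum_i\omega_ia_i$ satisfies $a_i^{\rm T}\bar a=b^2=\|\bar a\|^2$ for all $i$. Consequently, for every $x$,

$$
\operatorname{dist}(0,\bar\partial f(x))\ge b,\qquad
(\operatorname{diam}\bar\partial f(x))^2\le\frac{2}{\min_i\omega_i}. \tag{11}
$$

For a non-empty index set $T$, put $\omega(T)=\sum_{i\in T}\omega_i$ and $g_T=\sum_{i\in T}\omega_ia_i/\omega(T)$. Then

$$
a_i^{\rm T}g_T=
\begin{cases}\omega(T)^{-1}-1+b^2=\|g_T\|^2&\text{if }i\in T,\\ -1+b^2&\text{if }i\notin T.\end{cases} \tag{12}
$$

By (2), $g_T=P_I(\{a_i:i\in T\})$. For scalar metrics we therefore have $g_k=g_{T_k}$, where $T_k$ indexes the cones met by $X_k$.

### 5.2 Too few stored points

**Theorem 5.1.** *Let $r>p\ge\bar p$ and $H_k=I$. In (10), take $\omega_i=1/(r+1)$ and*

$$
0\le b^2<\frac{\eta}{1-\eta}\cdot\frac{r-p}{p+1}.
$$

*For almost every $x_0$, with probability one, $x_k$ converges and $\epsilon_k$ is eventually constant. Thus (A) and (B) both fail. If $b>0$, the limit is not stationary.*

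*Proof.* There are finitely many possible directions and countably many step sizes. For almost every $x_0$, all points reachable by such steps lie in $\mathcal D$, so no iterate is perturbed.

Put $\delta=(r-p)/(p+1)$. Since $|T_k|\le p+1$, (12) gives $\|g_k\|^2\ge\delta+b^2$. The radius is therefore reduced only finitely often.

The function $\Phi(x)=f(x)-\bar a^{\rm T}x$ is non-negative. By (3) and $\bar a^{\rm T}g_k=b^2$,

$$
\Phi(x_{k+1})-\Phi(x_k)\le-\alpha_k\bigl(\eta\delta-(1-\eta)b^2\bigr).
$$

The factor in parentheses is positive, so $\sum_k\alpha_k<\infty$. The directions are bounded, so $x_k$ converges. The last claim follows from (11). ∎

Together with Corollary 4.3, this settles the sample size for GS. Fix $1\le r\le n$, and consider all functions that satisfy Assumption 4.1 and have subdifferentials of dimension at most $r$. **GS guarantees (A) or (B) almost surely on this class if and only if $p\ge r$.** In particular, the exact requirement for general $f$ is $p\ge n$. For $p\le n-2$, GS can converge to a non-stationary point of a convex polyhedral function.

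### 5.3 Storage occupied by former iterates

The next result shows that, when $\bar p<p$, the relevant quantity is indeed $\bar s$ rather than $p$.

**Theorem 5.2.** *Let $r>\lceil\bar s\rceil$. In (10), take*

$$
\omega_0=\frac{1+\kappa}2,\qquad\omega_1=\dots=\omega_r=\frac{1-\kappa}{2r},\qquad0\le b^2\le\frac{1-\kappa}2.
$$

*Suppose that $\nu\epsilon_0^2<\kappa^2\omega_1$. There are $x_0\in\mathcal D$ and a rule $H_k=\mu_kI$, with $1\le\mu_k<1/\kappa$, such that, with positive probability, $x_k$ converges and the radius is never reduced. If $b>0$, the limit is not stationary.*

*Proof.* Let $x_0=\tau a_0$, where $\tau\in(0,1]$ will be small. Define the slacks $\sigma_j(x)=(a_0-a_j)^{\rm T}x$ for $j\ge1$. They are positive on $Q_0$, and $\sigma_j(x_0)=\tau/\omega_0$.

*Step 1: the rule.* Suppose that $x_k\in Q_0$, that its slacks are at most $\tau/\omega_0$, and that $T=T_k$ omits an index. Note that $0\in T$. Put

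$$
\sigma_*=\min_{j\notin T}\sigma_j(x_k),\qquad t_*=\frac{\kappa\sigma_*}{1-b^2}.
$$

Since $1-b^2\ge\omega_0$ and $\omega_0^2>\kappa$, we have $t_*<\omega_0\sigma_*\le1$. Choose $\mu_k\in[1,1/\kappa)$ so that $\mu_kt_*\in\{1,\kappa,\kappa^2,\dots\}$. In all other situations put $\mu_k=1$.

The test in step 5 fails, because $\|g_T\|^2/\mu_k^2\ge\kappa^2\omega_1$ by (12). Along $x_k-tg_T$, the slacks with $j\in T$ are constant. The others decrease at the rate $1/\omega(T)\in[1,1/\omega_0]$. Thus $x_k-t_*g_T\in Q_0$. At this point $f$ has decreased by $t_*\|g_T\|^2$, so (3) holds.

Every longer trial step has $t\ge\sigma_*/(1-b^2)$. By (12), it gives

$$
f(x_k-tg_T)\ge f(x_k)-\sigma_*+t(1-b^2)\ge f(x_k)
$$

and is rejected. Hence the step is $-t_*g_T$, unless the list is not full and the step is null.

A non-null step increases no slack and reduces their sum by at least $t_*$. As long as every $T_k$ omits an index, the iterates therefore stay in $Q_0$, and their path has length at most $C\tau$, where $C=r\max_i\|a_i\|/\omega_0$.

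*Step 2: an auxiliary process.* Run the algorithm without deleting points that lie outside the sampling ball. There is $c>0$ such that, for all small $\tau$, each $Q_i$ occupies at least a fraction $c$ of every ball $\mathbb B_{\epsilon_0}(x)$ with $\|x-x_0\|\le C\tau$. Let $A$ be the event that all samples of iterations $0,\dots,p-1$ lie in $Q_0$. Then $\mathbb P(A)\ge c^{p\bar p}$.

We show by induction that, on $A$, every $T_k$ omits an index. For $k<p$ we have $T_k=\{0\}$. From iteration $p-1$ onwards the list is full, so the steps are non-null. For $k\ge p$, the list therefore holds at most $\lceil\bar s\rceil$ samples drawn from iteration $p$ onwards. All its other entries lie in $Q_0$. Hence $|T_k|\le\lceil\bar s\rceil+1\le r$, as required. By Step 1, the auxiliary process has the asserted behaviour on $A$.

*Step 3: comparison with AGS.* The two processes agree unless a stored point leaves the sampling ball. On $A$, this cannot happen to a former iterate if $C\tau<\epsilon_0$.

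Label each sample by the cone containing it. On $A$, the auxiliary iterates depend on the samples only through their labels. Conditionally on the whole sequence of labels, each sample is thus uniform on the intersection of its ball and its cone.

A sample drawn in iteration $k$ is tested at most in iterations $k+1,\dots,k+p$. It can fail a test only if it lies within

$$
\delta_k=\sum_{j=k}^{k+p-1}\|x_{j+1}-x_j\|
$$

of the boundary of its ball. The conditional probability of this is at most $n\delta_k/(c\epsilon_0)$. The sum over all samples is at most $\bar p\,p\,nC\tau/(c\epsilon_0)$, which is below $1/2$ for small $\tau$. So, with probability at least $\mathbb P(A)/2$, the event $A$ occurs and the two processes agree forever. The last claim follows from (11). ∎

These metrics satisfy Assumptions 3.1 and 3.2. Hence the dimension threshold in (C2) is exact when $\bar p+1$ divides $p+1$, and it is within one of exact otherwise.

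For $n\ge6$, the choices $\bar p=1$, $p=n+1$, $r=n-1$ and $b>0$ are admissible. They give a counterexample to [10, Theorem 4.2] as stated. By contrast, the parameters $n=50$, $p=100$, $\bar p=5$ used in the experiments of [10] give $s=84$, so they meet the size condition of Corollary 4.3.

The two examples also show that (5) has the right order. Let $n\ge2p+2$. Use Theorem 5.1 with $r=2p+1$ and $b^2=\eta/(2(1-\eta))$, and Theorem 5.2 with $r=\lceil\bar s\rceil+1\le p+1$ and $b^2=(1-\kappa)/2$. By (11), the ratio of $\operatorname{dist}(0,\bar\partial f(x'))$ to $\operatorname{diam}\bar\partial f(x')$ at the limit is at least

$$
\sqrt{\frac{\eta}{8(1-\eta)(p+1)}}\qquad\text{and}\qquad\frac{1-\kappa}{\sqrt{8(p+1)}},
$$

respectively. The larger of these is at least $(1-\kappa)/(4\sqrt{(1-\eta)(p+1)})$. Thus, for $\bar p\ge2$, the constant in (5) is optimal up to a factor depending only on $\kappa$.

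### 5.4 Metrics that react to the samples

Finally, no amount of storage can replace Assumption 3.2.

**Theorem 5.3.** *Let $f(w,z)=\|w\|+z$ on $\mathbb R^2\times\mathbb R$, with $\mathcal D=\{w\ne0\}$. Given any $p\ge\bar p\ge1$, put*

$$
\beta=\frac12\left(1-\cos\frac{\pi}{4(p+1)}\right),
$$

*and let $\eta\le1/4$ and $\kappa\le\beta/4$. There is a rule for $H_k$ satisfying Assumption 3.1 under which AGS converges almost surely to a non-stationary point whenever $0<\|w_0\|\le1$.*

*Proof.* Every subgradient has last component $1$, so $f$ has no stationary point. It suffices to make the iterates converge.

Let $x_k=(w,z)$ with $0<\|w\|\le1$. The stored gradients have the form $(e_i,1)$, for at most $p+1$ unit vectors $e_i$. The unit vectors $h$ with $h^{\rm T}w\le-\|w\|/2$ form an arc of length $2\pi/3$. Those within angle $\pi/(4(p+1))$ of some $e_i$ have total length at most $\pi/2$. So we can choose a unit vector $h$ with

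$$
h^{\rm T}w\le-\|w\|/2\qquad\text{and}\qquad e_i^{\rm T}h\le1-2\beta\ \text{ for all }i.
$$

Put $v=(h,\beta-1)$, and let $g$ be a stored gradient maximizing $g^{\rm T}v$. Then $-2\le g^{\rm T}v\le-\beta$. Put $t_*=\|w\|/2$, choose $\mu\in[1,1/\kappa)$ with $\mu t_*\in\{1,\kappa,\kappa^2,\dots\}$, and set

$$
H_k=\mu\left(I-\frac{vv^{\rm T}}{\|v\|^2}+\frac{gg^{\rm T}}{|g^{\rm T}v|}\right).
$$

This matrix is positive definite, and it depends continuously on data that range over a fixed compact set. So Assumption 3.1 holds. Since $H_kv/\mu=-g$ and $g$ is active in the direction $v$, the subproblem has the solution $d_k=v/\mu$.

We have $\frac12\|w\|\le\|w+t_*h\|\le\frac{\sqrt3}2\|w\|$. Hence $x_k+t_*v\in\mathcal D$, and

$$
f(x_k+t_*v)-f(x_k)\le-(1-\beta)t_*<-\eta t_*|g^{\rm T}v|.
$$

This is (3) for $\alpha=\mu t_*$. Every longer trial step $tv$ has $t\ge t_*/\kappa\ge2\|w\|/\beta$. It satisfies $f(x_k+tv)-f(x_k)\ge\beta t-2\|w\|\ge0$ and is rejected.

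Every non-null step therefore has length at most $\|w\|$ and multiplies $\|w\|$ by at most $\sqrt3/2$. The iterates converge. ∎

## 6. Conclusion

Under Assumptions 3.1, 3.2 and 4.1, the storage needed by gradient sampling is governed by the dimension of the subdifferential rather than by the number of variables. The threshold is exact for GS, and exact to within one dimension for AGS. Below the threshold, locally scalar metrics and at least two samples per iteration still give a stationarity error of order $p^{-1/2}$. No better order holds uniformly in $n$.

Three questions remain open here. We have not decided the case of dimension $\lceil\bar s\rceil$ when $\bar s$ is not an integer. For $\bar p=1$, our upper bound has order $p^{-1/4}$ while the lower bound has order $p^{-1/2}$. Finally, for the unmodified overestimation strategy on non-convex functions, we obtain (C1) but not (C2) or (C3).
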